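# On the optimal space-time complexity of ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden states of a residual network (ResNet) define a function of depth and input. Müller (2019) proved that this function approximates the flow of a bounded Lipschitz vector field on $\mathbb R^d$ with uniform error $O(n^{-1})$, using $n$ ReLU blocks of roughly $n^d$ neurons each. We determine the best possible error for $n$ blocks of size $P$, up to logarithmic factors, in two regimes. For $d\ge2$ and $P\ge C\log n$ it is $n^{-2}+(nP)^{-2/d}$. In particular, blocks of size about $n^{d/2-1}$ give error $O(n^{-1})$. For $d\ge3$ and blocks of sufficiently large constant size it is $n^{-2/(d+1)}$, which is polynomially larger than the usual VC-dimension lower bound. All estimates are uniform in space and time, and the state is never augmented.

## 1 Introduction

Consider the space-time solution $x$ of an ordinary differential equation,
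$$\partial_t x(t,y)=f(t,x(t,y)),\qquad x(0,y)=y .$$
Müller (2019) approximated $x$ by the linearly interpolated hidden states of a ResNet. For bounded Lipschitz $f$ he obtained error $O(n^{-1})$ on compact sets with $n$ blocks of $O(r_n^dn^d)$ neurons, where $r_n\to\infty$ arbitrarily slowly. Each of his blocks approximates the whole field $f(t,\cdot)$.

The closest later result is due to Guo (2026). For compactly supported Lipschitz fields, he showed that the paths have description length $\varepsilon^{-d}$ at accuracy $\varepsilon$, up to logarithms. He realised them by $\Theta(\varepsilon^{-1/2})$ calls of one network of that size, and showed that this number of calls is necessary. For fields of Sobolev smoothness above $(d+1)/2+2$, Li et al. (2024) obtained a Monte Carlo rate in the width of a neural ODE.

### Depth and memory in residual networks

A ReLU network with $W$ weights can approximate a single Lipschitz function with error $W^{-2/d}$ (Yarotsky, 2018; Shen et al., 2022). Liu et al. (2024) treat the input-output maps of ResNets with a lifted state. The fast rate relies on bit extraction (Bartlett et al., 1998), a long sequential computation that needs working memory. Space-time approximation seems to leave no room for it. The state has only $d$ coordinates, and all of them must follow the solution at every depth and for every input. We show that such a computation can nevertheless be spread over many blocks, and we determine its cost.

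### Contributions

1. *Optimal trade-off.* For $d\ge2$ and blocks of at least logarithmic size, we find the optimal error in terms of the number and the size of the blocks.
2. *Bounded blocks.* We prove a lower bound that exploits the space-time constraint, and we match it for $d\ge3$.

The table lists the requirements for accuracy $\varepsilon$, omitting logarithmic factors.

| | number of blocks | size of a block | total size |
|---|---|---|---|
| Müller (2019) | $\varepsilon^{-1}$ | $\varepsilon^{-d}$ | $\varepsilon^{-d-1}$ |
| Guo (2026) | $\varepsilon^{-1/2}$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ (shared weights) |
| here, $d\ge2$ | any $n\in[\varepsilon^{-1/2},\varepsilon^{-d/2}]$ | $\varepsilon^{-d/2}/n$ | $\varepsilon^{-d/2}$, optimal |
| here, $d\ge3$ | $\varepsilon^{-(d+1)/2}$, optimal | constant | $\varepsilon^{-(d+1)/2}$ |

## 2 Definitions and notation

We write $|\cdot|$ for the maximum norm and $\rho(t)=\max\{0,t\}$. A ReLU network alternates affine maps with componentwise applications of $\rho$. Its *size* is the number of its neurons plus the number of its nonzero weights and biases. We use the model of Müller (2019).

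**Definition 1 (Residual network).** Given ReLU networks $R_1,\dots,R_n\colon\mathbb R^d\to\mathbb R^d$, called blocks, put
$$x^n(0,y)=y,\qquad x^n\big(\tfrac{k+1}n,y\big)=x^n\big(\tfrac kn,y\big)+\tfrac1nR_{k+1}\big(x^n(\tfrac kn,y)\big).$$
The ResNet $x^n$ is the piecewise linear interpolation of these values in time.

Let $\mathcal F$ be the class of $f\colon[0,1]\times\mathbb R^d\to\mathbb R^d$ with $|f|\le1$ and $|f(t,z)-f(t',z')|\le|t-t'|+|z-z'|$. Define
$$\mathcal E(n,P)=\sup_{f\in\mathcal F}\ \inf_{x^n}\ \sup_{t\in[0,1],\,y\in[0,1]^d}|x^n(t,y)-x(t,y)|,$$
where $x^n$ ranges over ResNets with $n$ blocks of size at most $P$.

## 3 Presentation of the main results

**Theorem 2 (Optimal space-time rates).** For $d\ge2$ there are $c,C>0$ such that the following hold for all $n\ge2$ and $P\ge C$.

1. *Lower bound:*
$$\mathcal E(n,P)\ge c\Big(n^{-2}+(nP)^{-2/d}+(2^Pn)^{-2/(d+1)}\Big).$$
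2. *Blocks of at least logarithmic size:* if $P\ge C\log n$, then
$$\mathcal E(n,P)\le Cn^{-2}+C(nP)^{-2/d}\log^C(nP).$$
3. *Blocks of any size:* if $d\ge3$, then
$$\mathcal E(n,P)\le Cn^{-2}+C\Big((nP)^{-2/d}+(2^{cP}n)^{-2/(d+1)}\Big)\log^C(nP).$$

By part 1, a logarithmic threshold in part 2 is necessary. In the form of Müller's theorem, the result reads as follows.

**Corollary 3 (Improved complexity bounds).** Let $d\ge1$ and let $f$ be bounded and Lipschitz. There are ResNets $x^n$ with $n$ blocks of size $O(n^{\max\{d/2-1,0\}}\log^Cn)$ whose error on $[0,1]\times K$ is $O(n^{-1})$ for every compact $K$. For $d\ge2$, blocks of size $O(n^{d-1}\log^Cn)$ give error $O(n^{-2})$. Here $C$ depends only on $d$.

The powers of $n$ are optimal in the worst case. As usual with bit extraction, the weights are large, need high precision and depend discontinuously on $f$. There is thus no conflict with Guo's bound on the number of bits. Our blocks of growing size are also deep, whereas Müller's have fixed depth. Our bounded blocks have fixed depth as well.

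### Outline of the proof

The displacement of the flow over a time $\tau$ has Lipschitz constant $O(\tau)$, so a table of mesh $\varepsilon/\tau$ describes it to accuracy $O(\varepsilon)$. As in Guo (2026), we use a hierarchy of such tables. The difficulty is to decode the large tables slowly while the small ones keep the state moving.

Our memory is the position of the state modulo a lattice $\varepsilon\mathbb Z^d$. Its content is unknown and must be restored, as in catalytic computation (Buhrman et al., 2014). Bit extraction by homeomorphisms works for only some contents. A commutator identity turns it into an exact translation for all of them (Appendix A). The double commutator and the fragmentation used there come from simplicity proofs for homeomorphism groups (Anderson, 1958; Epstein, 1970). Computing with commutators is familiar from Barrington (1989).

Most steps of a lookup are periodic and therefore commute with lattice translations. Lookups for short time intervals can hence run between the steps of a lookup for a long one (Appendix B). They also compensate for the few linear steps that read the position. With randomly shifted grids, each trajectory spoils only polylogarithmically many lookups.

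For the lower bound, we use that an accurate trajectory stays in a thin tube. Most small blocks are affine on a typical tube. This sharpens the sign-pattern count of Goldberg and Jerrum (1995).

## 4 Discussion and further research

With blocks of logarithmic size, the whole flow can be approximated at the rate known for a single Lipschitz map, up to logarithms. Bounded blocks lose a power.

Several questions remain. We have not optimised the logarithms or the constant in $2^{cP}$. For $d=2$ and bounded blocks, Theorem 2 and Proposition 11 only place the error between $n^{-2/3}$ and $n^{-1/2}\log^Cn$. We have not determined the full trade-off for $d=1$.

## References

- R. D. Anderson. The algebraic simplicity of certain groups of homeomorphisms. *Amer. J. Math.* 80, 1958.
- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.
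- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.
- H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
- D. B. A. Epstein. The simplicity of certain groups of homeomorphisms. *Compositio Math.* 22, 1970.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
- B. Guo. Transformation paths in residual networks and neural flows. arXiv:2612.41614, 2026.
- Z. Li, K. Liu, L. Liverani, E. Zuazua. Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications. arXiv:2407.17092, 2024.
- C. Liu, E. Liang, M. Chen. Characterizing ResNet's universal approximation capability. *ICML*, 2024.
- J. Müller. On the space-time expressivity of ResNets. arXiv:1910.09599, 2019.
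- Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157, 2022.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## Appendix A. Exact table lookups with small blocks

In Appendices A and B, $f$ is bounded and Lipschitz, $K$ is compact, and $d\ge2$ unless stated otherwise. Constants $C$ depend only on $d$, $K$, and the bound and Lipschitz constant of $f$. Let $\Gamma$ be the set of solutions $\gamma\colon[0,1]\to\mathbb R^d$ that start within distance $1$ of $K$. Let $\Omega$ be a cube containing the $1$-neighbourhood of their trajectories.

Fix integers $0\le s\le q$ with $q$ sufficiently large. Let $A$ be the power of two in $[q^4,2q^4)$, and put
$$\varepsilon=2^{-q},\quad \kappa=2^{q-s},\quad r=A^3\varepsilon,\quad w=A^4\varepsilon,\quad \lambda=\varepsilon^{d+1},\quad \delta=\frac{\varepsilon\lambda^2}{1+\lambda}.$$
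The numbers $\varepsilon$, $\lambda\varepsilon$ and $\varepsilon/(1+\lambda)$ are integer multiples of $\delta$.

### A.1 Letters and words

**Definition 4 (Words).** A *letter* is a map of one of three kinds.

- A *periodic letter* is $z\mapsto z+\phi(z_l)e_i$, where $\phi$ is continuous, $\varepsilon$-periodic and piecewise linear with at most $p_0$ breakpoints per period. If $i=l$, we require that $\mathrm{id}+\phi$ is strictly increasing and that $\phi$ has a zero. Its cost is $\kappa$.
- A *linear letter* is $z\mapsto z+\lambda z_le_2$ or its inverse. Its cost is $1$.
- A *test letter* is $z\mapsto z+\mathbf 1_G(\gamma)a$, where $G\subseteq\Gamma$ and $a\in\mathbb R^d$. It depends on a parameter $\gamma\in\Gamma$. Its cost is $1$.

Here $p_0$ is an absolute constant, large enough for the constructions below. The *travel* of a letter is the largest displacement of a point of $\Omega$ under the letter or its inverse. A *word* is a finite sequence of letters. Its cost and travel are the sums over its letters.

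For fixed $\gamma$, a word is a homeomorphism of $\mathbb R^d$, and its inverse is again a word. Test letters will be realised by networks in Appendix B.

**Lemma 5 (Periodic letters as blocks).** On $\Omega$, a periodic letter is a composition of at most $C\kappa$ maps $\mathrm{id}+R$, with $R$ of size $O_d(s+1)$. The displacement of every intermediate state is at most the travel of the letter.

*Proof.* On an interval of $2^s$ periods, $\Delta(t)=\operatorname{dist}(t,\varepsilon\mathbb Z)$ is a composition of $s+O(1)$ folds $t\mapsto|t-t_0|$, as in Telgarsky (2016). The periodic hat function with nodes $a<b<c\le a+\varepsilon/3$ equals
$$\rho\Big(\min\Big\{\frac{c-a-\Delta(t-c)}{b-a},\ \frac{c-a-\Delta(t-a)}{c-b}\Big\}\Big).$$
Since $\phi$ is a combination of boundedly many such hats, a network of size $O(s+1)$ expresses it on any interval of $2^s$ periods.

Suppose $\phi$ has a zero. Cover the range of $z_l$ by $C\kappa$ consecutive such intervals whose endpoints are zeros. For each interval use $\phi$ composed with the projection onto that interval. Applying these maps in turn gives the letter, and at most one of them moves any given point. If $\phi$ has no zero, then $i\ne l$, and we first split off the translation by $\phi(0)e_i$. ∎

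### A.2 Conditional translations

Let $\mathcal D$ be the set of $z$ for which $z_1$ and $z_2$ lie within $\varepsilon/8$ of $\varepsilon\mathbb Z$. A homeomorphism $M$ of $\mathbb R^d$ *signals $0$* on a cube $Q$ if it fixes $\mathcal D\cap Q$ pointwise. It *signals $1$* on $Q$ if $M(\mathcal D\cap Q)\cap\mathcal D=\emptyset$.

**Lemma 6 (Conditional translations).** For $a\in\mathbb R$ and $i\le d$, there is a product of at most $C$ symbols $M^{\pm1}$ and at most $C$ periodic letters of total travel at most $C(\varepsilon+|a|)$ with the following property. Suppose $M$ signals $b\in\{0,1\}$ on $Q$, and $M^{\pm1}$ move the points of $Q$ by at most $\ell$. Then the product maps $z$ to $z+bae_i$ whenever $\operatorname{dist}(z,Q^c)\ge C(\varepsilon+|a|+\ell)$.

*Proof.* Rescale to $\varepsilon=1$ and write $[g,g']=gg'g^{-1}g'^{-1}$. Let $\mathcal G$ be the group generated by periodic letters with any number of breakpoints. It contains all translations.

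Let $\mathcal N$ consist of those $g\in\mathcal G$ for which a fixed product of generators and symbols $M^{\pm1}$ acts as $g^b$ at all points deep inside $Q$. Here *deep* means at distance at least $C_g(1+\ell)$ from $Q^c$. Products, inverses and conjugates of such expressions show that $\mathcal N$ is a normal subgroup.

*Step 1: if $g_1,g_2\in\mathcal G$ are the identity outside $\mathcal D$, then $[g_1,g_2]\in\mathcal N$.* Both maps preserve $\mathcal D$. Put $\tilde g=Mg_1M^{-1}$ and consider deep points $z$.

For $b=0$, we have $M^{-1}z\in\mathcal D$ exactly when $z\in\mathcal D$, and it follows that $\tilde gz=g_1z$. For $b=1$ and $z\in\mathcal D$, we have $M^{-1}z\notin\mathcal D$, so $\tilde gz=z$. By injectivity, $\tilde g$ then keeps deep points of $\mathcal D^c$ in $\mathcal D^c$, so it commutes with $g_2$ at deep points. In both cases
$$g_1\tilde g^{-1}g_2\,\tilde g\,g_1^{-1}g_2^{-1}\quad\text{acts as}\quad[g_1,g_2]^b .$$

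Call $g\in\mathcal G$ *small* if it is the identity outside a translate of $([0,\frac1{16}]^2+\mathbb Z^2)\times\mathbb R^{d-2}$. Two such sets are disjoint or lie in a common translate of $\mathcal D$. Hence the group $\mathcal G_0$ generated by the small maps is abelian modulo $\mathcal N$.

*Step 2: $\mathcal N$ contains a nontrivial map of $z_1$ alone.* Write $B_\alpha$ for the map $z_1\mapsto\alpha(z_1)$. Let $\alpha$ be a piecewise linear homeomorphism such that $\alpha-\mathrm{id}$ is periodic and supported in $[0,0.01]+\mathbb Z$. Let $T_\pm$ be the translation by $\pm0.01e_1$.

A partition of unity into $32$ periodic hats $\chi_j$ gives $T_\pm=E_1\cdots E_{32}$, where $E_jz=z\pm0.01\chi_j(z_2)e_1$. We have
$$[B_\alpha,T_\pm]=\prod_j(E_1\cdots E_{j-1})[B_\alpha,E_j](E_1\cdots E_{j-1})^{-1}.$$
The $j$th factor is the identity unless $z_1\in[-0.02,0.03]+\mathbb Z$ and $z_2\in\operatorname{supp}\chi_j$. Thus $[B_\alpha,T_\pm]\in\mathcal G_0$.

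Choose two such maps $\alpha,\alpha'$ with $\omega=[\alpha,\alpha']\ne\mathrm{id}$. Modulo $\mathbb Z$, the map $[B_\alpha,T_+]$ is $B_\alpha$ times a map of $z_1$ supported in $[0.01,0.02]$. Likewise $[B_{\alpha'},T_-]$ is $B_{\alpha'}$ times one supported in $[-0.01,0]$. Their commutator is therefore $B_\omega$, so $B_\omega\in\mathcal N$.

*Step 3: translations.* Let $i\ne1$. Write $S_\phi z=z+\phi(z_1)e_i$, so that $B_\alpha^{-1}S_\phi B_\alpha=S_{\phi\circ\alpha}$. Take $\phi=\operatorname{dist}(\cdot,\mathbb Z)$. The function $\theta=\phi\circ\omega-\phi$ is nonconstant, so it is affine with nonzero slope on some interval.

For a low, narrow periodic hat $\chi$ supported there, $\theta\circ(\mathrm{id}+\chi)-\theta$ is a nonzero multiple of $\chi$. We can choose $\chi$ so that finitely many of its translates sum to a positive constant. Hence $1=\sum_lc_l\,\theta\circ\alpha_l$ for a fixed finite family with $B_{\alpha_l}\in\mathcal G$. The translation by $ae_i$ thus equals
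$$\prod_lB_{\alpha_l}^{-1}\,[B_\omega^{-1},S_{ac_l\phi}]\,B_{\alpha_l}.$$
Replace $B_\omega$ by its expression from Step 2. For $b=0$ every factor becomes the identity. The product has a fixed number of factors, and only the amplitudes of the shears depend on $a$. This gives the stated bounds. For $i=1$, exchange the first two coordinates. ∎

### A.3 Lookups through bit extraction

Fix a time $t$ and a set $Y\subseteq\Gamma$. A word *adds* $F\colon Y\to\mathbb R^d$ *within radius* $r'$ if it maps $z$ to $z+F(\gamma)$ whenever $\gamma\in Y$ and $|z-\gamma(t)|\le r'$.

**Lemma 7 (Table lookup).** Let $h\ge w$ and $\beta\in\mathbb N$ satisfy $\beta h\le2$, and let $r'\in\{r,2r\}$. Let $m\le C\varepsilon^{-d}$ disjoint sets $G\subseteq\Gamma$ cover $Y$. Assume the following.

1. There is $\sigma\colon Y\to\mathbb R^d$ such that each coordinate of $\gamma(t)-\sigma(\gamma)$ lies in $[0,2\beta h]$, at distance at least $w/2$ from $h\mathbb Z$.
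2. For each $i$, a word $V_i$ adds $-\lambda\sigma_ie_2$ within radius $r'+r$. It has cost at most $X$, travel at most $\ell\le Cq\varepsilon$, and at most $\nu$ linear letters.
3. The function $F\colon Y\to\delta\mathbb Z^d$ satisfies $|F|\le C\varepsilon$. It depends only on the set $G$ containing $\gamma$ and on the *address* $\lfloor(\gamma(t)-\sigma(\gamma))/h\rfloor$.

Then some word adds $F$ within radius $r'$. It has cost at most $Cq(X+m+\kappa\beta^d)$, travel at most $Cq(\varepsilon+\ell)$, and at most $Cq(1+\nu)$ linear letters. It tests only the sets $G$ and those tested by the $V_i$.

*Proof.* By binary expansion, $F$ is a constant vector of norm at most $C\varepsilon$ plus $O(q)$ terms $b(\gamma)ae_i$, with $b\in\{0,1\}$ and $\sum|a|\le C\varepsilon$. Fix one term. Number the $N=(2\beta)^d$ addresses in base $2\beta$, and write $b(\gamma)=b_{G,j}$. Put $b_{G,j}=0$ for pairs that do not occur. We construct a word that signals $b(\gamma)$.

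We temporarily allow noninvertible *resets* $z_i\mapsto z_i-\phi(z_i)$. Here $\phi$ is $\varepsilon$-periodic, equals the identity on $[-\mu,\mu]$, returns linearly to $0$ at $\pm2\mu$, and vanishes on the rest of the period.

Let $z\in\mathcal D$ with $|z-\gamma(t)|\le r'+r/2$. Two resets with $\mu=\varepsilon/8$ move $(z_1,z_2)$ to a lattice point. Write the subsequent offset from this point as $(\lambda u,\lambda v)$. On $[0,4]^2$ we can set $u$ or $v$ to zero by a reset with $\mu=4\lambda$. We can also add to one register a continuous piecewise linear function of the other. If that function has $p$ pieces and is bounded by $1$, its expansion into hats uses $O(p)$ periodic letters, each of travel at most $\lambda$.

*Reading the address.* For $i=1,\dots,d$, apply $z\mapsto z+\lambda z_ie_2$ and then $V_i$. Now $v$ is within $3r<w/4$ of $\gamma_i(t)-\sigma_i$. Add $(2\beta)^{i-1}\lfloor v/h\rfloor/N$ to $u$, and reset $v$. By assumption 1, the floor can be replaced by a continuous function with $O(\beta)$ pieces. At the end $u=j/N$, where $j$ is the address.

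*Loading the table.* Add $4\cdot8^{-j-1}$ to $v$, as a piecewise linear function of $u$, and reset $u$. With one test letter per set $G$, add $\sum_{i=0}^{N-1}2b_{G,i}8^{-i-1}$ to $v$. All octal digits of $v$ are now $0$ or $2$, except for the digit $4+2b(\gamma)$ in position $j+1$.

*Extracting the bit.* Choose a continuous piecewise linear $\psi\colon[0,1]\to[0,1]$ that on $[e/8,(e+1)/8]$ equals $8v-e$ for $e=0,2$ and equals $e/8$ for $e=4,6$. Add $\psi(v)$ to $u$, reset $v$, add $u$ to $v$, and reset $u$. After $N$ repetitions,
$$(u,v)=\big(0,\tfrac12+\tfrac14b(\gamma)\big).$$

The whole sequence has cost at most $C(X+m+\kappa N)$ and at most $C(1+\nu)$ linear letters. Its travel is at most $C(\varepsilon+\ell+(m+N)\lambda)\le C(\varepsilon+\ell)=o(r)$. In particular, each $V_i$ is applied within its radius.

Now replace $\phi$ by $(1-\eta)\phi$ in every reset. This gives a word $H$. The inputs are bounded and the tests have finitely many outcomes. Hence, for small $\eta>0$, the final $(u,v)$ changes by less than $1/16$, uniformly in $z$ and $\gamma$.

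Let $Z$ add to $u$ a function of $v$ that is $0$ on $[0,9/16]$ and $1$ on $[11/16,1]$. Put $M=H^{-1}ZH$, and let $z\in\mathcal D$ satisfy $|z-\gamma(t)|\le r'+r/4$. If $b(\gamma)=0$, then $Mz=z$. If $b(\gamma)=1$, then the first coordinate of $HMz=ZHz$ is within $\lambda/16$ of $\lambda+\varepsilon\mathbb Z$. If $Mz$ belonged to $\mathcal D$, this coordinate would be within $\lambda/16$ of $\varepsilon\mathbb Z$. So $M$ signals $b(\gamma)$ on this cube.

Apply Lemma 6 and concatenate the $O(q)$ resulting words with the constant translation. The total travel is at most $Cq(\varepsilon+\ell)=o(r)$, so all points remain deep enough. ∎

## Appendix B. Error estimate for lookups along a flow

### B.1 Time intervals and grids

Let $\Phi_{t,t'}$ be the flow from time $t$ to time $t'$. Grönwall's inequality gives
$$\big|(\Phi_{t,t'}(z)-z)-(\Phi_{t,t'}(z')-z')\big|\le C|t-t'|\,|z-z'|. \tag{1}$$

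Let $k_*\le q$ be maximal with $A^{k_*}\varepsilon\le A^{-5}$. Divide $[0,1]$ into at most $A^6$ *roots* of length $A^{k_*}\varepsilon$. Subdivide each repeatedly into $A$ equal *children*, down to *leaves* of length $\varepsilon$. An interval $I$ of height $k$ has left endpoint $t_I$ and parameters
$$\tau_I=A^k\varepsilon,\qquad h_I=A^{-k},\qquad \beta_I=\big\lceil(h_I^{-d}/\kappa)^{1/(2d)}\big\rceil .$$
They satisfy $\tau_Ih_I=\varepsilon$, $h_I\ge Aw$ and $\beta_Ih_I\le2$.

For a shift $\xi_I$, the *cells* and *boxes* of $I$ are the half-open cubes of the grids $\xi_I+h_I\mathbb Z^d$ and $\xi_I+\beta_Ih_I\mathbb Z^d$. The number $m_I\le C(\beta_Ih_I)^{-d}$ of boxes meeting $\Omega$ satisfies
$$m_I+\kappa\beta_I^d\le C\big(\kappa+\sqrt\kappa\,A^{kd/2}\big). \tag{2}$$
Let $c_I(\gamma)$ and $o_I(\gamma)$ be the lower corners of the cell and the box containing $\gamma(t_I)$. Call $I$ *critical* for $\gamma$ if some coordinate of $\gamma(t_I)-\xi_I$ is within $w$ of $h_I\mathbb Z$, or within $\beta_Iw$ of $\beta_Ih_I\mathbb Z$.

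**Lemma 8 (Choice of shifts).** There are shifts such that, for every $\gamma\in\Gamma$, each root contains fewer than $q$ critical intervals.

*Proof.* By (1), it suffices to treat an $\varepsilon$-net of $C\varepsilon^{-d}$ initial values, with $2w$ in place of $w$. Choose the $\xi_I$ independently and uniformly in $[0,\beta_Ih_I)^d$. Then $I$ is critical with probability at most $8dw/h_I=8dA^4\tau_I$. Within a root these probabilities sum to at most $8d(q+1)/A\le1$. So $q$ or more of the events occur with probability at most $1/q!$. A union bound completes the proof, because $CA^62^{qd}<q!$. ∎

Fix such shifts, and write $\langle z\rangle$ for a nearest point of $\varepsilon\mathbb Z^d$.

**Lemma 9 (Functions of two cells).** Let $I$ have height $k$ and parent $J$. Let $Y$ be the set of $\gamma$ for which neither is critical. Let $F\colon Y\to\delta\mathbb Z^d$ be a function of $(c_I,c_J)$ with $|F|\le C\varepsilon$. Then some word adds $F$ within radius $r$ at time $t_I$. It tests only level sets of $o_I$ and $o_J$. It has travel at most $Cq^2\varepsilon$, at most $Cq^2$ linear letters, and cost at most
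$$X_k=Cq^2\big(\kappa+\sqrt\kappa\,A^{(k+1)d/2}\big).$$

*Proof.* Let $\pi\in\{0,1\}^d$ be the parity vector of $(c_I-\xi_I)/h_I$, and put
$$\sigma'=\langle c_I-\Phi_{t_I,t_J}(c_I)\rangle-\beta_Jh_J\pi .$$
This is a bounded function of $c_I$ with values in $\varepsilon\mathbb Z^d$.

First apply Lemma 7 to the cells and boxes of $I$, with $\sigma=o_I$. Here $V_i$ consists of one test letter per box. We obtain words that add $-\lambda\sigma_i'e_2$ within radius $2r$. Appending one test letter per box of $J$ gives words that add $-\lambda\sigma_ie_2$ for $\sigma=o_J+\sigma'$. By (1),
$$\gamma(t_I)-\sigma=\gamma(t_J)-o_J+\beta_Jh_J\pi+e,\qquad |e|\le C\tau_Jh_I+\varepsilon\le w/2 .$$
So assumption 1 of Lemma 7 holds with $h_J$ and $\beta_J$, and the address is $(c_J-o_J)/h_J+\beta_J\pi$.

Together with $o_J$, the address determines $c_J$ and $\pi$. These determine $c_I$, because two solutions with the same $c_J$ are at distance at most $2h_J<h_I$ at time $t_I$. A second application of Lemma 7, together with (2), proves the claim. ∎

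### B.2 Construction of the network

For an interval $I$ that is not a leaf, put
$$S_{I,l}=\big\langle\Phi_{t_I,\,t_I+l\tau_I/A}(c_I)-c_I\big\rangle\quad(0\le l\le A),\qquad S_I=S_{I,A}.$$
For a leaf put $S_I=0$. Working downwards from the roots, we give each $I$ a function $F_I$ on $\Gamma$, a word $W_I$, and an inherited word $U_I$ without linear letters. Lists of words are executed from left to right.

For a root, $F_I=S_I$ and both words are empty. Otherwise $W_I$ is the word of Lemma 9 for $F_I-S_I$. Let the integer $\nu\le Cq^2$ bound its number of linear letters.

Suppose $I$ has children $I_1,\dots,I_A$, and $(W_I,U_I)$ has cost $X$. Cut this word into $A-\nu$ parts of cost at most $X/(A-\nu)+\kappa$. Cut again before each linear letter, and pad with empty parts. This gives
$$(W_I,U_I)=(L_1,U_{I_1},\dots,L_A,U_{I_A}),$$
where each $L_l$ is a linear letter or the identity. Define
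$$F_{I_l}=S_{I,l}-L_lS_{I,l-1}. \tag{3}$$
This is a function of $c_I$ with values in $\delta\mathbb Z^d$. By (1) and $\|L_l-\mathrm{id}\|\le\lambda$, for all $I$ and $\gamma$,
$$F_I(\gamma)\text{ and }S_I(\gamma)\text{ lie within }C\varepsilon\text{ of }\gamma(t_I+\tau_I)-\gamma(t_I). \tag{4}$$
So Lemma 9 applies at every stage with the same constants.

The *schedule* of a leaf is $\Sigma_I=(W_I,U_I)$. For the other intervals it is
$$\Sigma_I=(L_1,\Sigma_{I_1},\dots,L_A,\Sigma_{I_A}).$$
We assign $L_l$ to the first leaf of $I_l$, so that every letter is assigned to a leaf. The network executes the schedules of the roots in order. Since $(1-\nu/A)^{-q}\le2$ and $d\ge2$, the cost assigned to a leaf is at most
$$q+2\kappa+2\sum_{k=0}^{k_*}A^{-k}X_k\le Cq^3A^{d/2}\big(\kappa+\sqrt\kappa\,\varepsilon^{1-d/2}\big). \tag{5}$$

It remains to realise the tests. Consider a test for a box $Q=\prod_iQ_i$ of $J$ with lower corner $o$. It is assigned to a leaf $\Lambda\subseteq J$. Replace its indicator by
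$$\rho\Big(1-\varepsilon^{-1}\sum_i\operatorname{dist}(z_i',Q_i)\Big),\qquad z'=z-\Phi_{t_J,t_\Lambda}(o)+o. \tag{6}$$
This is a network of size $O_d(1)$ with values in $[0,1]$. Let $D=\operatorname{dist}(\gamma(t_J),\partial Q)$. If $|z-\gamma(t_\Lambda)|\le r$ and $D\ge\beta_Jw$, then (1) gives
$$|z'-\gamma(t_J)|\le r+C\tau_J(\beta_Jh_J+D)\le D/2. \tag{7}$$
In this case (6) equals the indicator. The condition on $D$ holds whenever $J$ is not critical. From now on, all schedules use (6).

### B.3 Tracking the solution

Call $I$ *good* for $\gamma$ if none of $I$, its parent and its descendants is critical. The *own letters* of $I$ are the letters of $\Sigma_I$ that do not come from $U_I$. Equivalently, they are the letters of the words $W_{I'}$ with $I'\subseteq I$. A run *tracks* $\gamma$ on a leaf $\Lambda$ if all its states in that leaf, including the first and last, lie within $r$ of $\gamma(t_\Lambda)$.

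**Lemma 10 (Good intervals).** Let $I$ be good for $\gamma$, and suppose a run tracks $\gamma$ on all leaves of $I$. Then the displacements caused by the own letters of $I$ sum to $F_I(\gamma)$. Before each letter of $U_I$, their partial sum lies in $F_I(\gamma)+\varepsilon\mathbb Z^d$.

*Proof.* By (7), the tests of $W_I$ are evaluated correctly. For a leaf, the claim is Lemma 9. We proceed by induction on the height, noting that the children of $I$ are good.

Let $z$ be the state at the start of $\Sigma_I$, and start a virtual state $\zeta$ at $z$. When $L_l$ is executed, replace $\zeta$ by $L_l\zeta$. When another letter of $(W_I,U_I)$ is executed, add its actual displacement to $\zeta$.

Suppose the actual state before $L_l$ is $\zeta+S_{I,l-1}$, which holds for $l=1$. After $L_l$ it is $\zeta+L_lS_{I,l-1}$, with the updated $\zeta$. By (3) and the induction hypothesis for $I_l$, it lies in $\zeta+\varepsilon\mathbb Z^d$ before each letter of $U_{I_l}$. For the same reason it equals $\zeta+S_{I,l}$ after $\Sigma_{I_l}$. These statements therefore hold for all $l$.

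Consequently each periodic letter of $W_I$ has the same displacement at the actual state as at $\zeta$. So $\zeta$ evolves exactly by the word $W_I$ and reaches $z+F_I-S_I$. From then on, the own displacement equals $F_I-S_I$ plus the actual state minus $\zeta$. This last difference lies in $\varepsilon\mathbb Z^d$ before each letter of $U_I$, and it equals $S_I$ at the end. ∎

**Proposition 11 (Approximation with small blocks).** There is $C_0$, depending only on $d$, such that the following holds for all sufficiently large $q$ and all $0\le s\le q$. If $d\ge2$ and
$$n\ge q^{C_0}\big(\kappa2^q+\sqrt\kappa\,2^{qd/2}\big),\qquad\kappa=2^{q-s},$$
then some ResNet with $n$ blocks of size at most $C_0(s+1)$ has error at most $q^{C_0}2^{-q}$ on $[0,1]\times K$. For $d=1$, the same error is attained for $n\ge q^{C_0}2^q$ with blocks of size at most $C_0$.

*Proof.* At least $\lfloor n\varepsilon\rfloor$ blocks start in each leaf. By (5) and Lemma 5, they suffice to execute its letters. We absorb the factor $n$ in the output layers and set unused blocks to zero.

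Fix a root starting at time $t_0$. Let $\gamma$ be the solution through the state at that time, and suppose $\gamma\in\Gamma$. We prove by induction along the run that it tracks $\gamma$ on every leaf of the root. Consider a state in a leaf $\Lambda$, and assume the claim for all earlier states.

Call an interval in the root *exceptional* if it is not good or if it contains $\Lambda$. A critical interval prevents only itself, its ancestors and its children from being good. By Lemma 8 there are thus at most $CqA$ exceptional intervals, and the parent of each is again exceptional.

It follows that $[t_0,t_\Lambda]$ is partitioned into exceptional leaves and at most $CqA^2$ good intervals with exceptional parents. Every letter executed so far is an own letter of one of these good intervals, or belongs to $W_I$ for an exceptional $I$. Use Lemma 10 and (4) for the former, and the travel bound of Lemma 9 for the latter. The solution itself moves by at most $C\varepsilon$ on each exceptional leaf. The state therefore differs from $\gamma(t_\Lambda)$ by at most
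$$CqA^2\varepsilon+CqA\cdot q^2\varepsilon\le r/2 .$$
This closes the induction.

By (1), the reference solutions of consecutive roots differ by at most $Cr$ on $[0,1]$. So all of them stay within $CA^6r=CA^9\varepsilon<1$ of $x(\cdot,y)$, which also shows inductively that they belong to $\Gamma$. The states inside a letter and the interpolation in time add at most $Cq^2\varepsilon$. The error is therefore at most $CA^9\varepsilon\le q^{37}\varepsilon$.

For $d=1$, take $\kappa=\beta_I=1$. Let $W_I$ consist of one test letter for each occurring pair $(c_I,c_J)$, adding the corresponding value of $F_I-S_I$. Realise it with the minimum of two functions (6). Each $c_J$ occurs with at most two values of $c_I$. So $W_I$ has cost $O(A^{k+1})$, and the cost per leaf is $O(qA)$.

The travel bound was needed above only to bound the total displacement caused by $W_I$. While the run tracks $\gamma$, estimate (7) shows that a letter acts only if its cell of $J$ is within $w$ of $\gamma(t_J)$. Thus at most four letters of $W_I$ act, and their total displacement is $O(\varepsilon)$. The rest of the proof is unchanged. ∎

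## Appendix C. Proofs of the main results

**Proof of Theorem 2, parts 2 and 3.** The zero ResNet has error at most $1$, so we may assume that $nP$ is large.

Any $M$ consecutive blocks of size at most $p$ can be merged into one block of size $O_d(Mp)$. To do so, carry the input and the current state through the layers using $z=\rho(z)-\rho(-z)$, and output their rescaled difference. Merging a ResNet with $nM$ blocks in this way preserves its values at the times $k/n$. Since $\partial_tx(\cdot,y)$ is Lipschitz, the new interpolation adds at most $Cn^{-2}$ to the error.

For part 2, put $M=\lfloor P/(C'\log(nP))\rfloor$ with $C'$ large. The hypothesis $P\ge C\log n$ ensures $M\ge1$. Let $q$ be maximal with $2q^{C_0}2^{qd/2}\le nM$. Apply Proposition 11 with $s=q$ and $nM$ blocks, and merge. As $q\le\log_2(nP)$, the merged blocks have size at most $P$. By maximality, $q^{C_0}2^{-q}\le C(nP)^{-2/d}\log^C(nP)$.

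For part 3, it remains to treat $P<C\log n$. Put $s_0=\lfloor P/C_0\rfloor-1$ and $s=\min\{q,s_0\}$. Since $d\ge3$,
$$\kappa2^q\le\sqrt\kappa\,2^{qd/2}=\max\big\{2^{qd/2},\,2^{(q(d+1)-s_0)/2}\big\}.$$
Let $q$ be maximal such that $2q^{C_0}$ times this maximum is at most $n$. Proposition 11 gives an error of at most
$$C\log^Cn\,\big(n^{-2/d}+(2^{s_0/2}n)^{-2/(d+1)}\big).$$
The factor $P^{2/d}$ is absorbed in the logarithm. ∎

**Proof of Corollary 3.** For general $f$ and $K$, the proof of part 2 applies once $n\ge n_0(f,K)$. It gives error $C_fn^{-2}+C(nP)^{-2/d}\log^C(nP)$, with constants independent of $K$. Take $P=n^{d/2-1}\log^{C'}n$ or $P=n^{d-1}\log^{C'}n$, with $C'$ large. For $d=1$, merge groups of $\lceil\log^{C'}n\rceil$ blocks from Proposition 11. Finally, use $K=[-j_n,j_n]^d$, where $j_n\to\infty$ so slowly that $n\ge n_0(f,K)$ for large $n$. ∎

**Proof of Theorem 2, part 1.** For $f=te_1$ the solution is $y+t^2e_1/2$. Every affine function differs from it by at least $1/(16n^2)$ somewhere on $[0,1/n]$. This gives the first term, as in Guo (2026).

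For the other terms we use Warren's theorem (see Goldberg and Jerrum, 1995). It implies that $M$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables have at most $(8e\Delta M)^V$ sign patterns in $\{-,0,+\}^M$.

Suppose $\mathcal E(n,P)<h/4$, where $1/h\in\mathbb N$. Let $p$ range over the centres of the $m=h^{-d}$ grid cubes of $[0,1]^d$, and put $Q_p=p+[-h,h]^d$. For $\omega\in\{\pm1\}^m$, the field
$$f_\omega(z)=\sum_p\omega_p\,\rho\big(h/2-|z-p|\big)e_1$$
belongs to $\mathcal F$. Its solution from $p$ is $p+\omega_p\frac h2(1-e^{-t})e_1$. So for every $\omega$ there is a ResNet that *realises* $\omega$: for all $p$, its trajectory from $p$ stays in $Q_p$, and $x^n_1(1,p)-p_1$ has sign $\omega_p$. We count how many $\omega$ can be realised.

A block has at most $(2P)^{3P}$ choices of layer widths and positions of nonzero parameters. Fix these choices for all blocks. At most $nP$ real parameters remain.

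Prescribing an activation pattern in a block makes each preactivation an affine function of the input of that block. Its coefficients are polynomials of degree at most $P$ in the parameters. Each block has at most $P2^P$ such affine functions. Divide the parameters into classes according to the signs of all these functions at all vertices of all $Q_p$. There are at most $(CmnP^22^P)^{nP}$ classes.

Say that a block *cuts* $Q_p$ if one of its affine functions takes both a positive and a negative value there. The class determines which blocks cut which cubes. For a block that does not cut $Q_p$, it also determines an activation pattern valid on all of $Q_p$, found by going through the neurons in order.

A hyperplane meets at most $Ch^{1-d}=Chm$ of the cubes. Hence, in each class, at least half of the cubes are cut by at most
$$D=\min\{n,\ CnP2^Ph\}$$
blocks. For such a cube $Q_p$, a trajectory that stays in $Q_p$ is described by one of at most $2^{PD}$ activation patterns of the whole ResNet. For each pattern, list all preactivations at input $p$, together with $x^n_1(1,p)-p_1$. This gives at most $(nP+1)2^{PD}$ polynomials of degree at most $nP$, whose signs determine $\omega_p$. So one class realises at most
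$$2^{m/2}\big(Cm(nP)^22^{PD}\big)^{nP}$$
vectors $\omega$.

All $2^m$ vectors are realised. Summing over architectures and classes and taking logarithms gives
$$m\le CnP\big(PD+P+\log(mn)\big). \tag{8}$$
With $D\le n$ and $\log m\le2\sqrt m$, this yields $h^{-d}=m\le C(nP)^2$. Insert this into the logarithm in (8) and use the other bound on $D$:
$$h^{-d}\le Cn^2P^32^Ph+CnP^2\log n .$$
Since $(d+1)/d\le3/2$, we obtain $h^{-(d+1)}\le Cn^2P^32^P\le C(2^Pn)^2$, whichever term dominates.

Thus $\mathcal E(n,P)<h/4$ forces
$$h^{-1}\le C\min\big\{(nP)^{2/d},\,(2^Pn)^{2/(d+1)}\big\}.$$
Taking for $h^{-1}$ the first integer above this bound proves the remaining two terms. ∎
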